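\documentclass[10pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rop}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\bC}{\mathbf C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{Im}
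\DeclareMathOperator{\re}{Re}

\title[How many centers does a Poincar\'e operator need?]{How many centers does a Poincar\'e operator need? Sharp smoothing of radial right inverses with applications to de Rham neural classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The radial right inverse of the divergence integrates along the segments that issue from a center. With one center, as in the de Rham neural classes of Zhang, it gains no derivative on $L^2$. Averaged over a ball of centers with a smooth weight, it gains one. We determine exactly which probability measures of centers gain $s$ derivatives on all bounded Lipschitz domains. For $0<s<1$ the condition is that every slab of width $\delta$ has mass $O(\delta^s)$. For $s=1$ it is that the projections onto lines of the measure, and of its products with the coordinates, have uniformly bounded Cauchy transforms. It follows that the least Hausdorff dimension of a set of centers that gains $s$ derivatives is $s$, in every space dimension $n\ge2$. A full derivative is gained on a compact set of dimension one, but on no set of $\sigma$-finite length. For the Poincar\'e operator on $k$-forms the critical dimension is $\max\{1,n-2k\}$. With $M$ random centers the right inverse is within $O(M^{-1}\log M)$ in operator norm of a uniformly bounded map into $H^1$, and no $M$ centers give an order better than $M^{-1}$. For a given datum, almost every single center gains one half of a derivative, and this is sharp. As an application we find, up to a logarithm, how many centers a neural flux class with built-in divergence needs in order to keep the approximation rate of its potential.
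\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A flux is often computed as the sum of two fields: one has the required divergence, and the other is divergence free and comes from a potential. The first is produced by a right inverse of the divergence. Any roughness that the right inverse introduces has to be removed again by the potential, so the smoothing of the right inverse decides how hard the potential is to approximate. In a mesh-free method the right inverse must also be cheap to evaluate at a point. This paper determines the relation between cost and smoothing for the classical choice, the Poincar\'e operator.

\subsection{One center or a ball of centers}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain. Zhang \cite{Zhang} builds neural classes in $H(\divv;\Omega)$ from the two representations
\begin{equation}\label{two}
 \btau=\Div A+\Rop_n^pq+\bh\qquad\text{and}\qquad \btau=\Div A+\bz .
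\end{equation}
Here $A$ is a skew-symmetric matrix with entries in $H^1$, $\Div$ acts on its rows, $q=\divv\btau$, $\bz\in H^1(\Omega)^n$, and $\bh$ lies in a finite-dimensional space of smooth divergence-free fields that accounts for the cavities of $\Omega$. The right inverse is
\[
 \Rop_n^pq(x)=(x-p)\int_0^1t^{n-1}q\bigl(p+t(x-p)\bigr)\,dt ,
\]
with a fixed center $p$ and with $q$ extended by zero. The first representation has an explicit divergence and costs one line integral per point. The second has a remainder in $H^1$.

To have both properties one averages over the center. For a compactly supported probability measure $\mu$,
\begin{equation}\label{average}
 \Rop_n^\mu q:=\int\Rop_n^pq\,d\mu(p)
\end{equation}
is again a right inverse of the divergence, and it maps $L^2$ into $H^1$ if $\mu$ has a smooth density \cite{IL,CM}. This replaces one center by an $n$-dimensional family of centers. We ask how many are really needed.

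\subsection{Slabs and Cauchy transforms}

We say that $\mu$ \emph{gains $s$ derivatives} if $\Rop_n^\mu$ is bounded from $L^2(\Omega)$ to $H^s(\Omega)^n$ for every bounded Lipschitz domain. It will turn out to be enough to test one convex domain that contains the centers. The answer depends only on how $\mu$ projects onto lines. For $0<s<1$, Theorem~\ref{thm:criterion} shows that $\mu$ gains $s$ derivatives if and only if
\begin{equation}\label{slab}
 \mu\{p:|\theta\cdot p-\eta|\le\delta\}\le K\delta^s\qquad\text{for all }\theta\in S^{n-1},\ \eta\in\R,\ \delta>0,
\end{equation}
with some constant $K$. It gains a full derivative if and only if
\begin{equation}\label{cauchy_intro}
 \sup_{\theta\in S^{n-1}}\ \sup_{\im z>0}\ \Bigl|\int\frac{(1,p)}{\theta\cdot p-z}\,d\mu(p)\Bigr|<\infty .
\end{equation}
The criterion gives the number of centers in three senses.
\begin{enumerate}
\item The least Hausdorff dimension of a set of centers that gains $s$ derivatives is $s$, for $0<s\le1$ and every $n\ge2$. At $s=1$ no set of $\sigma$-finite length suffices (Theorem~\ref{thm:dimension}).
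\item With $M$ random centers the right inverse is a uniformly bounded map into $H^1$ plus a remainder of norm $O(M^{-1}\log M)$ on $L^2$. Every rule with $M$ centers leaves a remainder of order at least $M^{-1}$, and a tensor-product rule one of order at least $M^{-1/n}$ (Theorem~\ref{thm:finite}).
\item For the Poincar\'e operator on $k$-forms, the critical dimension for a full derivative is $\max\{1,n-2k\}$ (Theorem~\ref{thm:degree}).
\end{enumerate}
These statements are uniform in the datum. If $q\in L^2$ is given first and the center is chosen afterwards, almost every single center gains one half of a derivative, and in general no more (Theorem~\ref{thm:single}).

\subsection{Related work and outline}

Averaging over the center goes back to Bogovski\u{\i} \cite{Bog} for the divergence equation and to Iwaniec and Lutoborski \cite{IL} for differential forms. Costabel and McIntosh \cite{CM} proved that smooth weights give pseudodifferential operators of order $-1$. Recent constructions based on averaged operators include \cite{IMOT,Licht}. Closest to our argument is Dur\'an's proof \cite{Duran} of the boundedness of Bogovski\u{\i}'s operator, extended to forms by Guzm\'an and Salgado \cite{GS}. There the Fourier transform is taken along rays, and the norm is estimated by the integral over a ray of the modulus of the transformed weight. We use the same rays but keep the cancellation. Up to duality, the operator on each ray is a multiplier between weighted Bergman spaces, in their Paley--Wiener form \cite{DGM}. The works just cited give sufficient conditions on weights with a density. We are not aware of an earlier necessary condition, or of a smoothing result for thin sets of centers.

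Random sets that meet every tube or slab sparsely are known from Carbery \cite{Carbery} and from Shmerkin and Suomala \cite{SS}. Our sampling argument follows this idea, with the Cauchy transform in place of the mass of a slab. The gain of one half for almost every center has the same mechanism as the smoothing of the X-ray transform \cite{Natterer} and velocity averaging \cite{GLPS}. On the neural side, the classes and the splitting in Section~\ref{sec:neural} are those of \cite{Zhang}. Approximation rates for divergence-free networks are proved in \cite{HLT}.

Section~\ref{sec:criterion} proves the criterion, and Section~\ref{sec:size} determines the size of the set of centers. Section~\ref{sec:degree} treats the other degrees of the de Rham complex, and Section~\ref{sec:neural} applies the results to the neural classes.

\section{Averaged Poincar\'e operators I: the smoothing criterion}\label{sec:criterion}

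Throughout, $\nu$ is a finite real Borel measure with compact support in $\R^n$, $n\ge2$, and $\mu$ is a probability measure of this kind. We put $p_0:=1$ and write $p_j\nu$, $0\le j\le n$, for $\nu$ multiplied by $p_j$. The space $H^s(\Omega)$ consists of the restrictions of $H^s(\R^n)$, and its norm is $\|\cdot\|_s$. Functions may be complex valued, and the Fourier transform is unitary.

\subsection{Motivation: ridge functions}

For $1\le k\le n$ and a smooth function $g$ let
\begin{equation}\label{GR}
\begin{aligned}
 G_k^\nu g(x)&:=\int\!\!\int_0^1t^{k-1}g\bigl(p+t(x-p)\bigr)\,dt\,d\nu(p),\\
 (\Rop_k^\nu g)_j&:=x_j\,G_k^\nu g-G_k^{p_j\nu}g,\qquad j=1,\dots,n.
\end{aligned}
\end{equation}
For $k=n$ this is \eqref{average}. The degrees $k<n$ are needed only in Section~\ref{sec:degree}. By Minkowski's inequality $G_n^\nu$ is bounded on $L^2(\R^n)$, with norm at most $\frac2n|\nu|(\R^n)$. Hence $\Rop_n^\nu q$ is defined for $q\in L^2(\Omega)$, extended by zero. Averaging the identity $\divv\Rop_n^pq=q$ \cite[Lemma~2.3]{Zhang} gives $\divv\Rop_n^\nu q=\nu(\R^n)\,q$. If $\Omega$ is convex and contains $\supp\nu$, the segments stay in $\Omega$ and no extension is needed.

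For $\theta\in S^{n-1}$, $\im z>0$ and $0\le s\le1$ define
\[
 \cC_\nu(\theta,z):=\int\frac{d\nu(p)}{\theta\cdot p-z},\qquad
 [\nu]_s:=\sup_{\theta,z}\,(\im z)^{1-s}|\cC_\nu(\theta,z)|,\qquad
 \tn{\nu}_s:=\max_{0\le j\le n}[p_j\nu]_s ,
\]
and let $\bC_\nu:=(\cC_{p_1\nu},\dots,\cC_{p_n\nu})$. Condition \eqref{cauchy_intro} is $\tn\mu_1<\infty$. The Cauchy transform appears as soon as the operator is applied to a rational ridge function.

\begin{lem}[ridge identity]\label{lem:ridge}
For $g(x)=(\theta\cdot x-z)^{-k-1}$,
\[
 \Rop_k^\nu g(x)=\frac{x\,\cC_\nu(\theta,z)-\bC_\nu(\theta,z)}{k\,(\theta\cdot x-z)^k}.
\]
\end{lem}

\begin{proof}
Put $a=\theta\cdot x-z$ and $b=\theta\cdot p-z$. The function $t^{k-1}(ta+(1-t)b)^{-k-1}$ has the primitive $(kb)^{-1}t^k(ta+(1-t)b)^{-k}$. Its integral over $(0,1)$ is therefore $(ka^kb)^{-1}$. Multiply by $x-p$ and integrate in $p$.
\end{proof}

\subsection{The upper bound}

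For $r\ge0$ let $m_\theta(r):=\int e^{ir\theta\cdot p}\,d\nu(p)$. Convolution on the half-line is denoted by $(m*u)(\sigma):=\int_0^\sigma m(\sigma-\rho)u(\rho)\,d\rho$.

\begin{lem}[convolution along a ray]\label{lem:ray}
Let $0\le s\le1$, and let $b>1-s$ or $(b,s)=(0,1)$. For every $\theta$ and every $u\in L^2(0,\infty)$,
\[
 \int_0^\infty\sigma^{-2b}|m_\theta*u|^2\,d\sigma\le c_{b,s}^2\,[\nu]_s^2\int_0^\infty\rho^{2-2s-2b}|u|^2\,d\rho ,
\]
where $c_{b,1}=1$ and, for $s<1$, $c_{b,s}^2=4^{1-s}\,\Gamma(2b+2s-2)/\Gamma(2b)$.
\end{lem}

\begin{proof}
For $y>0$ and $\eta\in\R$,
\[
 \int_0^\infty e^{-(y+i\eta)r}m_\theta(r)\,dr=\int\frac{d\nu(p)}{y+i\eta-i\theta\cdot p}=i\,\overline{\cC_\nu(\theta,\eta+iy)} ,
\]
and the modulus of this is at most $[\nu]_s\,y^{s-1}$. Multiplication by $e^{-yr}$ distributes over the convolution, so Plancherel's theorem gives
\begin{equation}\label{line}
 \int_0^\infty e^{-2y\sigma}|m_\theta*u|^2\,d\sigma\le[\nu]_s^2\,y^{2s-2}\int_0^\infty e^{-2y\rho}|u|^2\,d\rho .
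\end{equation}
For $(b,s)=(0,1)$ let $y\to0$. Otherwise multiply \eqref{line} by $y^{2b-1}$ and integrate over $y>0$. The formula $\int_0^\infty y^{a-1}e^{-2yr}\,dy=\Gamma(a)(2r)^{-a}$, with $a=2b$ on the left and $a=2b+2s-2>0$ on the right, gives the estimate.
\end{proof}

\begin{lem}[reduction to rays]\label{lem:dual}
Let $g$ and $\varphi$ be Schwartz functions, $b:=k-\frac{n-1}2$, and $u_\theta(\rho):=\rho^{k-1}\overline{\widehat\varphi(\rho\theta)}$. Then
\[
 \Bigl|\int_{\R^n}G_k^\nu g\,\overline\varphi\,dx\Bigr|\le\|g\|_{L^2(\R^n)}\,I(\varphi),\qquad
 I(\varphi)^2:=\int_{S^{n-1}}\int_0^\infty\sigma^{-2b}|m_\theta*u_\theta|^2\,d\sigma\,d\theta .
\]
\end{lem}

\begin{proof}
By Fourier inversion and Fubini's theorem the integral on the left is
\[
 \int_{\R^n}\widehat g(\xi)\int_0^1t^{k-1}\,\overline{\widehat\varphi(t\xi)}\int e^{i(1-t)p\cdot\xi}\,d\nu(p)\,dt\,d\xi .
\]
With $\xi=\sigma\theta$ and $\rho=t\sigma$ it becomes
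\[
 \int_{S^{n-1}}\int_0^\infty\widehat g(\sigma\theta)\,\sigma^{n-1-k}\,(m_\theta*u_\theta)(\sigma)\,d\sigma\,d\theta .
\]
Since $\sigma^{n-1-k}=\sigma^{(n-1)/2}\sigma^{-b}$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{prop}[upper bound]\label{prop:upper}
Let $0\le s\le1$ and $b=(n+1)/2$. For $g\in L^2(\R^n)$,
\begin{equation}\label{global}
 \bigl\||\xi|^s\,\widehat{G_n^\nu g}\bigr\|_{L^2(\R^n)}\le c_{b,s}\,[\nu]_s\,\|g\|_{L^2(\R^n)} .
\end{equation}
Consequently, on a bounded Lipschitz domain, with $C$ depending only on $\Omega$ and $s$,
\begin{equation}\label{local}
 \|\Rop_n^\nu q\|_s\le C\bigl(\tn\nu_0+\tn\nu_s\bigr)\|q\|_0 .
\end{equation}
\end{prop}

\begin{proof}
In Lemma~\ref{lem:dual} we have $\rho^{2-2s-2b}|u_\theta(\rho)|^2=\rho^{n-1-2s}|\widehat\varphi(\rho\theta)|^2$. Lemma~\ref{lem:ray} therefore gives $I(\varphi)\le c_{b,s}[\nu]_s\||\xi|^{-s}\widehat\varphi\|_{L^2}$. Letting $\widehat\varphi$ range over $C_c^\infty(\R^n\setminus\{0\})$ proves \eqref{global} for Schwartz functions $g$. The general case follows by density, because $G_n^\nu$ is bounded on $L^2$. For \eqref{local}, apply \eqref{global} with the exponents $0$ and $s$ to each term of \eqref{GR}. Multiplication by $x_j$ is bounded on $H^s(\Omega)$.
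\end{proof}

Note that $\tn\nu_0\le\max_j\int|p_j|\,d|\nu|$ is always finite.

\subsection{The lower bound}

\begin{lem}[testing with ridge functions]\label{lem:lower}
Let $\Omega$ be a bounded convex domain, and let $\supp\nu\subset\Omega$ have distance at least $4r>0$ from $\partial\Omega$. Let $1\le k\le n$ and $0\le s\le1$.
\begin{enumerate}
\item[(a)] Let $z=\eta+i\delta$ with $0<\delta<r$ and $\dist(\eta,\theta\cdot\supp\nu)<r$, and let $\Pi$ be the orthogonal projection onto $\theta^\perp$. Then $g(x):=\delta^{k+1/2}(\theta\cdot x-z)^{-k-1}$ satisfies
\[
 \|g\|_0\le C,\qquad \|\Rop_k^\nu g\|_s\ge c\,\delta^{1-s}\bigl(|\cC_\nu(\theta,z)|+|\Pi\bC_\nu(\theta,z)|\bigr),
\]
where $c,C>0$ depend only on $\Omega$ and $r$.
\item[(b)] If $\|\Rop_k^\nu g\|_s\le C\|g\|_0$ for all $g\in C^\infty(\overline\Omega)$, then $\tn\nu_s<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The integral $\int_\R\delta^{2k+1}|y-i\delta|^{-2k-2}\,dy$ is finite and independent of $\delta$, which bounds $\|g\|_0$. Choose $x^*$ with $\theta\cdot x^*=\eta$ and $\dist(x^*,\supp\nu)<r$, and let $B'$ be the ball of radius $r$ about $0$ in $\theta^\perp$. The points $x=x^*+x'+y\theta$ with $x'\in B'$ and $0<y<2\delta$ lie in $\Omega$. By Lemma~\ref{lem:ridge}, $\bu:=\Rop_k^\nu g$ satisfies there
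\[
 \Pi\bu(x)=\frac{\delta^{k+1/2}}{k\,(y-i\delta)^k}\,(\cC_\nu\,x'+\bv),\qquad \bv:=\Pi(\cC_\nu\,x^*-\bC_\nu).
\]
Let $Z$ be the part of this cylinder where $y<\delta$. Rescaling $y$ by $\delta$ gives
\[
 \|\Pi\bu(\cdot+\delta\theta)-\Pi\bu\|_{L^2(Z)}^2=c_k\,\delta^2\Bigl(|\cC_\nu|^2\int_{B'}|x'|^2\,dx'+|B'|\,|\bv|^2\Bigr)
\]
with $c_k>0$. The mixed term vanishes by the symmetry of $B'$. The left-hand side is at most $4\delta^{2s}\|\bu\|_s^2$, by Plancherel's theorem applied to the extensions of $\bu$. Since $x^*$ is bounded, $|\Pi\bC_\nu|\le|\bv|+C|\cC_\nu|$, and (a) follows.

(b) For $z$ as in (a) we obtain $|\cC_\nu|+|\Pi\bC_\nu|\le C\delta^{s-1}$. The remaining component is $\theta\cdot\bC_\nu=\nu(\R^n)+z\,\cC_\nu$, and it obeys the same bound because these $z$ are bounded. For all other $z$ we have $|\theta\cdot p-z|\ge\max\{\delta,r\}$ on $\supp\nu$, so $\delta^{1-s}|\cC_{p_j\nu}|\le Cr^{-s}$.
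\end{proof}

\subsection{The criterion}

\begin{thm}[smoothing criterion]\label{thm:criterion}
For $0<s\le1$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\Rop_n^\nu:L^2(\Omega)\to H^s(\Omega)^n$ is bounded for every bounded Lipschitz domain $\Omega$.
\item[(b)] It is bounded for one bounded convex domain $\Omega\supset\supp\nu$.
\item[(c)] $\tn\nu_s<\infty$.
\end{enumerate}
For a probability measure these conditions imply the slab condition \eqref{slab}, and for $s<1$ they are equivalent to it.
\end{thm}

\begin{proof}
Proposition~\ref{prop:upper} shows that (c) implies (a), and Lemma~\ref{lem:lower}(b) that (b) implies (c). For a probability measure $\mu$ and $z=\eta+i\delta$,
\begin{equation}\label{poisson}
 \mu\{|\theta\cdot p-\eta|\le\delta\}\le\int\frac{2\delta^2\,d\mu(p)}{(\theta\cdot p-\eta)^2+\delta^2}=2\delta\im\cC_\mu(\theta,z)\le2[\mu]_s\,\delta^s .
\end{equation}
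Conversely, \eqref{slab} and a dyadic decomposition in $|\theta\cdot p-\eta|$ give
\[
 \int\frac{d\mu(p)}{|\theta\cdot p-z|}\le\sum_{l\ge0}\frac{K(2^l\delta)^s}{2^{l-1}\delta}=\frac{2K}{1-2^{s-1}}\,\delta^{s-1}
\]
if $s<1$. This proves (c), since the $p_j$ are bounded on $\supp\mu$.
\end{proof}

We shall use one standard estimate. If $f\in C^{0,\alpha}(\R)$, $0<\alpha\le1$, is supported in $[-R,R]$, then
\begin{equation}\label{holder}
 \Bigl|\int\frac{f(u)}{u-z}\,du\Bigr|\le\frac{C_{R,\alpha}\,\|f\|_{C^{0,\alpha}}}{1+|z|},\qquad\im z>0 .
\end{equation}
This is clear for $|z|\ge2R$. For $|z|<2R$ one integrates over $|u-\re z|\le3R$ and subtracts $f(\re z)$.

\begin{rem}[examples]\label{rem:examples}
A measure that charges a hyperplane gains no derivative. In particular, no finite set of centers gains any.

If $\mu$ is rotation invariant and its projections have the density $f(u)$, the projection of $p_j\mu$, $j\ge1$, has the density $\theta_juf(u)$. For the uniform measure on the unit ball, $f=c\,(1-u^2)_+^{(n-1)/2}$, so by \eqref{holder} it gains a full derivative. The uniform measure on a cube gains every $s<1$ but not $s=1$: its projection onto an edge direction is uniform on an interval, and the Cauchy transform of that is a logarithm.

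For the unit sphere, $f=c\,(1-u^2)^{(n-3)/2}$ on $(-1,1)$. The gain is exactly $\frac12$ for $n=2$, every $s<1$ but not $s=1$ for $n=3$, and a full derivative for $n\ge4$.
\end{rem}

\section{Averaged Poincar\'e operators II: the size of the set of centers}\label{sec:size}

\subsection{A sampling lemma}

Fix a radial probability density $\psi\in C_c^\infty(\R^n)$ supported in the unit ball, and let $\psi_\delta:=\delta^{-n}\psi(\cdot/\delta)$. We identify densities with measures. Applying \eqref{holder} to the projections of a function $f$ supported in a fixed ball gives
\begin{equation}\label{smooth}
 \tn f_s\le C\|f\|_{C^1}.
\end{equation}
Let $\phi\in C_c^\infty(\R^n)$ be a probability density, let $p^1,\dots,p^M$ be independent samples from $\phi$, and let $\mu_M$ give the mass $1/M$ to each of them.

\begin{lem}[sampling]\label{lem:sampling}
Let $0<s\le1$. There are $C,\delta_0>0$, depending only on $\phi$, $\psi$ and $s$, such that for $0<\delta\le\delta_0$ and $M\ge1$, with probability at least $1-\delta$,
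\[
 \tn{\mu_M*\psi_\delta-\phi}_s\le C\bigl(\kappa^{1/2}+\kappa+\delta^s\bigr),\qquad\kappa:=\frac{\log(1/\delta)}{M\delta^s}.
\]
\end{lem}

\begin{proof}
By \eqref{smooth}, $\tn{\phi*\psi_\delta-\phi}_s\le C\delta$. It remains to estimate $(\mu_M-\phi)*\psi_\delta$. The Cauchy transform of $p_j$ times this measure is
\[
 D_j(\theta,z):=\frac1M\sum_{i=1}^MF(p^i)-\mathbb EF(p^1),\qquad
 F(p):=\int\frac{(p+h)_j\,\psi_\delta(h)}{\theta\cdot(p+h)-z}\,dh ,
\]
with $(p+h)_0:=1$. Let $\bar\psi$ be the projection of $\psi$ onto a line, and $\Psi_l(w):=\int u^l\bar\psi(u)(u-w)^{-1}\,du$ for $l=0,1$. Since $\psi$ is radial,
\[
 F(p)=p_j\,\delta^{-1}\Psi_0(w/\delta)+\theta_j\,\Psi_1(w/\delta),\qquad w:=z-\theta\cdot p,\quad\theta_0:=0 .
\]
The derivative $\Psi_l'$ is the Cauchy transform of $(u^l\bar\psi)'$, so \eqref{holder} applies to both $\Psi_l$ and $\Psi_l'$. Hence, for $p\in\supp\phi$,
\begin{equation}\label{Fbound}
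 |F(p)|\le\frac{C}{\delta+|z-\theta\cdot p|},
\end{equation}
and $F(p)$ is Lipschitz in $(\theta,z)$ with constant $C\delta^{-2}$.

\emph{One pair $(\theta,z)$.} Let $y=\im z$ and $X:=y^{1-s}F(p^1)$. By \eqref{Fbound}, $|X|\le C(y+\delta)^{-s}\le C\delta^{-s}$. The projections of $\phi$ have uniformly bounded densities, so \eqref{Fbound} also gives $\mathbb E|X|^2\le C(y+\delta)^{1-2s}$. For $y\le1$ this is at most $C\delta^{-s}$, and for $y\ge1$ we have $|X|\le C$. Thus $\mathbb E|X|^2\le C\delta^{-s}$ in all cases. Bernstein's inequality, applied to the real and imaginary parts, shows that for $\lambda>0$
\begin{equation}\label{bernstein}
 y^{1-s}|D_j(\theta,z)|\le C\Bigl(\sqrt{\frac{\lambda}{M\delta^s}}+\frac{\lambda}{M\delta^s}\Bigr)
\end{equation}
with probability at least $1-4e^{-\lambda}$.

\emph{All pairs.} For $|z|>1/\delta$ and small $\delta$, \eqref{Fbound} gives $y^{1-s}|D_j|\le C|z|^{-s}\le C\delta^s$. Choose a set of at most $C\delta^{-4n-6}$ pairs $(\theta',z')$ such that every $(\theta,z)$ with $|z|\le1/\delta$ is within $\delta^4$ of one of them with $\im z'\ge\im z$. Take $\lambda=C'\log(1/\delta)$ with $C'$ large. Then, with probability at least $1-\delta$, \eqref{bernstein} holds at all these pairs and for all $j$. Since $y^{1-s}\le1/\delta$, the Lipschitz bound gives
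\[
 y^{1-s}|D_j(\theta,z)|\le(\im z')^{1-s}|D_j(\theta',z')|+C\delta ,
\]
which completes the proof.
\end{proof}

\subsection{Sets of centers of minimal dimension}

We write $\cH^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

\begin{thm}[minimal dimension]\label{thm:dimension}
Let $n\ge2$ and $0<s\le1$.
\begin{enumerate}
\item[(a)] If $\mu$ gains $s$ derivatives, then $\mu$ vanishes on the $\cH^s$-null sets. In particular $\dim\supp\mu\ge s$.
\item[(b)] If $\mu$ gains a full derivative, then $\mu$ vanishes on every Borel set of $\sigma$-finite $\cH^1$ measure.
\item[(c)] Every open ball contains the support of a probability measure $\mu$ that gains $s$ derivatives and has $\dim\supp\mu=s$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By \eqref{poisson}, $\mu(U)\le2[\mu]_s(\diam U)^s$ for every Borel set $U$.

(b) A Borel set of finite length is the union of an $\cH^1$-null set, a subset of countably many compact $C^1$ arcs, and a purely unrectifiable set \cite[Theorems~15.6 and~15.21]{Mattila}. The first part has $\mu$-measure zero by (a). Cut the parameter interval of a $C^1$ arc into $N$ equal parts. Uniformly, each piece lies within $o(1/N)$ of a line, and hence in a slab of width $o(1/N)$, since $n\ge2$. By \eqref{poisson} the arc has measure $N\cdot o(1/N)\to0$. Finally, by the Besicovitch--Federer theorem \cite[Theorem~18.1]{Mattila}, a purely unrectifiable set of finite length projects to a Lebesgue null set on almost every line. Every projection of $\mu$ is absolutely continuous by \eqref{poisson}, so this part also has measure zero.

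(c) Let $\phi_0$ be a smooth probability density with compact support in the ball. Given $\phi_{l-1}$, apply Lemma~\ref{lem:sampling} to it with $\delta=\delta_l$ and
\[
 M=M_l:=\lceil\delta_l^{-s}\log^2(1/\delta_l)\rceil ,
\]
so that $\kappa\le1/\log(1/\delta_l)$. If $\delta_l$ is small enough, there are $M_l$ points in $\supp\phi_{l-1}$ for which the smooth density $\phi_l:=\mu_{M_l}*\psi_{\delta_l}$ satisfies $\tn{\phi_l-\phi_{l-1}}_s\le2^{-l}$. We also require $\delta_l\le\delta_{l-1}/2$ for $l\ge2$, and that $2\delta_1$ be less than the distance from $\supp\phi_0$ to the boundary of the ball.

All $\phi_{l'}$ with $l'\ge l$ are then supported in the $M_l$ closed balls of radius $2\delta_l$ about the points chosen at step $l$. Let $\mu$ be the weak limit of a subsequence. Its support lies in the same balls, so $\dim\supp\mu\le s$. The Cauchy transforms converge pointwise along the subsequence, so $\tn\mu_s\le\tn{\phi_0}_s+1$. Theorem~\ref{thm:criterion} and (a) finish the proof.
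\end{proof}

\subsection{Finitely many centers}

In a computation the measure is a quadrature rule, and each evaluation costs one line integral per center. Such a rule gains no derivative, but the part of the operator that fails to smooth can be small.

\begin{thm}[finitely many centers]\label{thm:finite}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Omega$ be a bounded Lipschitz domain. There are $C$ and $M_0$, depending only on $\Omega$ and $\phi$, such that for $M\ge M_0$ the following holds with probability at least $1-M^{-1}\log M$. There is a probability measure $\widetilde\mu$ such that for all $q\in L^2(\Omega)$
\[
 \|\Rop_n^{\widetilde\mu}q\|_1\le C\|q\|_0,\qquad
 \|\Rop_n^{\mu_M}q-\Rop_n^{\widetilde\mu}q\|_0\le C\,\frac{\log M}{M}\,\|q\|_0 .
\]
\item[(b)] Let $\Omega$, $r$ and $\nu$ be as in Lemma~\ref{lem:lower}, and let $H$ be a hyperplane. There are real functions $q_l$ with $\|q_l\|_0\le1$ and $q_l\rightharpoonup0$ in $L^2(\Omega)$ such that
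\[
 \liminf_{l\to\infty}\|\Rop_n^\nu q_l\|_0\ge c\,|\nu(H)|,\qquad c=c(\Omega,r)>0 .
\]
Hence $\|\Rop_n^\nu-T\|_{L^2\to L^2}\ge c\,|\nu(H)|$ for every bounded linear $T:L^2(\Omega)\to H^1(\Omega)^n$.
\end{enumerate}
For a rule with $M$ centers and real weights of sum one, $H$ can be chosen with $|\nu(H)|\ge M^{-1}$. On a tensor grid with $M^{1/n}$ points in each direction it can be chosen with $|\nu(H)|\ge M^{-1/n}$.
\end{thm}

\begin{proof}
(a) Apply Lemma~\ref{lem:sampling} with $s=1$ and $\delta=M^{-1}\log M$, so that $\kappa\le1$. With the stated probability $\widetilde\mu:=\mu_M*\psi_\delta$ satisfies $\tn{\widetilde\mu}_1\le C$, and \eqref{local} gives the first bound. For the second it suffices, again by \eqref{local}, to show that $\tn{\mu_M-\widetilde\mu}_0\le C\delta$.

By \eqref{poisson}, for $\rho\ge\delta$,
\begin{equation}\label{discrete_slab}
 \mu_M\{|\theta\cdot p-\eta|\le\rho\}\le\widetilde\mu\{|\theta\cdot p-\eta|\le2\rho\}\le C\rho .
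\end{equation}
Let $z=\eta+iy$, $Y:=y+\delta$, $w:=\theta\cdot p-z$ and $f(p):=yp_j/w$. For $|h|\le\delta$, with $h_0:=0$,
\[
 f(p+h)-f(p)=\frac{yh_j}{w+\theta\cdot h}+p_j\Bigl(\frac{y}{w+\theta\cdot h}-\frac yw\Bigr).
\]
The first term has modulus at most $\delta$. The bracket has modulus at most $2$, and at most $2y\delta/|w|^2$ if $|w|\ge2\delta$. Therefore
\[
 |f(p+h)-f(p)|\le\delta+\frac{C\delta\,Y}{(\theta\cdot p-\eta)^2+Y^2}.
\]
Integrate against $\psi_\delta(h)\,dh\,d\mu_M(p)$ and use \eqref{discrete_slab} with $\rho=2^lY$, $l\ge0$. This gives $y\,|\cC_{p_j(\widetilde\mu-\mu_M)}(\theta,z)|\le C\delta$.

(b) We may assume $\nu(H)\ne0$, so that $H=\{\theta\cdot p=\eta\}$ meets $\supp\nu$. Let $g_\delta$ be the function of Lemma~\ref{lem:lower}(a) with $k=n$. As $\delta\to0$ it is bounded in $L^2(\Omega)$ and tends to zero in $L^1(\Omega)$, hence weakly in $L^2(\Omega)$. By dominated convergence $\delta\,\cC_\nu(\theta,\eta+i\delta)\to i\nu(H)$. The lemma with $s=0$ gives $\liminf\|\Rop_n^\nu g_\delta\|_0\ge c\,|\nu(H)|$. Take for $q_l$ a fixed multiple of the real or the imaginary part of $g_{1/l}$, whichever has the larger image. By Rellich's theorem $Tq_l\to0$ in $L^2$.

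For the last two statements, take a hyperplane that contains a center of largest absolute weight and no other center, or one of the $M^{1/n}$ parallel layers of the grid.
\end{proof}

The measure $\widetilde\mu$ depends on the sample. Part (a) compares the rule with a nearby smoothing right inverse, and it is not an estimate of the quadrature error for the fixed operator $\Rop_n^\phi$. Any smoothing right inverse serves in \eqref{two}.

\subsection{One center and a given datum}

\begin{thm}[almost every center]\label{thm:single}
Let $\Omega$ be a bounded Lipschitz domain and $B\subset\R^n$ a ball. Then
\begin{equation}\label{half}
 \int_B\|\Rop_n^pq\|_{1/2}^2\,dp\le C\|q\|_0^2\qquad\text{for all }q\in L^2(\Omega).
\end{equation}
In particular, $\Rop_n^pq\in H^{1/2}(\Omega)^n$ for almost every $p\in\R^n$. There is $q\in C(\overline\Omega)$ such that $\Rop_n^pq\notin H^s(\Omega)^n$ for every $p\in\Omega$ and every $s>\frac12$.
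\end{thm}

\begin{proof}
\emph{The estimate.} Let $\Gamma_v(p):=\int_0^1t^{n-1}q(p+tv)\,dt$, so that $\Rop_n^pq(x)=(x-p)\Gamma_{x-p}(p)$. The $L^2$ norm of $x\mapsto\Gamma_{x-p}(p)$ is at most $\frac2n\|q\|_0$. It therefore suffices to bound the integral over $p\in B$ of its squared Slobodeckij seminorm. For a suitable $R$ this integral is at most
\begin{equation}\label{slob}
 \int_{\R^n}|h|^{-n-1}\int_{|v|\le R}\|\Gamma_{v+h}-\Gamma_v\|_{L^2(\R^n)}^2\,dv\,dh .
\end{equation}
Now $\widehat{\Gamma_v}(\xi)=a(v\cdot\xi)\,\widehat q(\xi)$, where $a(r):=\int_0^1t^{n-1}e^{itr}\,dt$ belongs to $H^1(\R)$. Integrating first in the direction of $\xi$,
\[
 \int_{|v|\le R}|a(v\cdot\xi+h\cdot\xi)-a(v\cdot\xi)|^2\,dv\le\frac{C}{|\xi|}\min\{1,|h||\xi|\}^2 .
\]
Since $\int\min\{1,|h||\xi|\}^2|h|^{-n-1}\,dh=C|\xi|$, Plancherel's theorem bounds \eqref{slob} by $C\|q\|_0^2$.

\emph{Sharpness.} Let $q(x):=W(x_n)$ with $W(y):=\sum_{j\ge1}j^{-2}\cos(2^jy)$. In a ball about $p$ contained in $\Omega$,
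\[
 \Rop_n^pq(x)=(x-p)\,\gamma(x_n-p_n),\qquad\gamma(y):=\int_0^1t^{n-1}W(p_n+ty)\,dt .
\]
The function $\gamma$ is bounded and continuous. The identity $W(p_n+y)=n\gamma+y\gamma'$ holds for the partial sums of $W$, and hence for $W$ in the sense of tempered distributions.

Suppose that $\Rop_n^pq\in H^s$ with $\frac12<s<1$. Choose a small box in the ball, centered on $\{x_n=p_n\}$ and disjoint from a neighborhood of $\{x_1=p_1\}$. Dividing the first component by $x_1-p_1$ and averaging over $x_1,\dots,x_{n-1}$ shows that $\gamma\in H^s$ near $0$. By the Sobolev embedding and the boundedness of $\gamma$, $|\gamma(y)-\gamma(0)|\le C|y|^{s-1/2}$ on $\R$.

Let $\chi$ be a Schwartz function such that $\int\chi(y)e^{i\lambda y}\,dy$ equals $1$ at $\lambda=1$ and vanishes for $\lambda\notin(\frac12,2)$. Then $\int\chi=0$, and
\[
 \tfrac12j^{-2}e^{i2^jp_n}=\int W(p_n+2^{-j}y)\chi(y)\,dy=\int\bigl(\gamma(2^{-j}y)-\gamma(0)\bigr)\bigl(n\chi-(y\chi)'\bigr)\,dy .
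\]
The right-hand side is $O(2^{-j(s-1/2)})$, which is a contradiction for large $j$.
\end{proof}

\section{Averaged Poincar\'e operators III: the other degrees}\label{sec:degree}

In this section $\Omega$ is a bounded convex domain and $\supp\mu\subset\Omega$. On smooth $k$-forms, $1\le k\le n$, the averaged Poincar\'e operator is
\[
 P_k^\mu\omega(x):=\int(x-p)\,\lrcorner\int_0^1t^{k-1}\omega\bigl(p+t(x-p)\bigr)\,dt\,d\mu(p).
\]
The nonzero coefficients of $P_k^\mu(g\,dx_I)$ are $\pm(\Rop_k^\mu g)_j$ with $j\in I$. Hence $P_k^\mu$ extends to a bounded map from $L^2$ to $H^1$ if and only if $\Rop_k^\mu$ does. In low degree a second obstruction appears, from the part of the segment near the center.

\begin{thm}[critical dimension in degree $k$]\label{thm:degree}
The infimum of $\dim\supp\mu$ over the probability measures for which $P_k^\mu$ is bounded from $L^2(\Omega)$ to $H^1(\Omega)$ is
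\[
 \max\{1,\,n-2k\}.
\]
If $n-2k\le1$, then $P_k^\mu$ is bounded if and only if $\tn\mu_1<\infty$, and the infimum is attained.
\end{thm}

\begin{proof}
\emph{Necessity.} Boundedness implies $\tn\mu_1<\infty$ by Lemma~\ref{lem:lower}(b), and so $\dim\supp\mu\ge1$ by Theorem~\ref{thm:dimension}(a). Let $n>2k$. Since $\supp\mu$ is compact in $\Omega$, there is a ball $U\subset\Omega$ with $x_1-p_1\ge c>0$ for all $x\in U$ and $p\in\supp\mu$. Cover $\supp\mu$ by finitely many balls $B_i$ with radii $r_i\le1$, and let $B_i^*$ be $B_i$ enlarged by the factor $1+\diam\Omega$. Choose a smooth $g\ge0$ with
\[
 g\ge r_i^{-k}\ \text{ on each }B_i^*,\qquad\|g\|_0^2\le C\sum_ir_i^{n-2k}.
\]
If $p\in B_i\cap\supp\mu$, $x\in U$ and $t\le r_i$, then $p+t(x-p)\in B_i^*$. Hence $(\Rop_k^\mu g)_1\ge c/k$ on $U$, and $\sum_ir_i^{n-2k}$ is bounded below independently of the cover. Thus $\cH^{n-2k}(\supp\mu)>0$.

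\emph{Reduction of sufficiency.} Let $\nu=p_j\mu$, $0\le j\le n$, and use the notation of Lemma~\ref{lem:dual}. It suffices to prove
\begin{equation}\label{Ibound}
 I(\varphi)\le C\|\varphi\|_{H^{-1}(\R^n)}\qquad\text{for }\varphi\in C_c^\infty(\Omega).
\end{equation}
Indeed, testing with $\varphi$ and with its first derivatives then gives $\|G_k^\nu g\|_1\le C\|g\|_{L^2(\R^n)}$, and every $g\in C^\infty(\overline\Omega)$ has an extension in $C_c^\infty(\R^n)$ of norm at most $2\|g\|_0$. Since $\Omega$ is bounded,
\begin{equation}\label{low}
 K_0:=\sup_{|\xi|\le1}|\widehat\varphi(\xi)|\le C\|\varphi\|_{H^{-1}(\R^n)} .
\end{equation}

\emph{The case $n-2k\le1$.} Here $b\ge0$. Assume $\tn\mu_1<\infty$, and write $u_\theta=u^0+u^1$ with $u^0$ supported in $[0,1]$ and $u^1$ in $[1,\infty)$. Lemma~\ref{lem:ray} with $s=1$ gives
\[
 \int_0^\infty\sigma^{-2b}|m_\theta*u^1|^2\,d\sigma\le[\nu]_1^2\int_1^\infty\rho^{n-3}|\widehat\varphi(\rho\theta)|^2\,d\rho .
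\]
For $\sigma\le1$ we have $|m_\theta*u^0|\le CK_0\sigma^k$, and $2k-2b=n-1$. For $\sigma\ge1$ we have $\sigma^{-2b}\le1$, and Lemma~\ref{lem:ray} with $(b,s)=(0,1)$ gives $\|m_\theta*u^0\|_{L^2}\le[\nu]_1K_0$. Integration over $\theta$ and \eqref{low} prove \eqref{Ibound}. Theorem~\ref{thm:dimension}(c) supplies such a measure with support of dimension one.

\emph{The case $n-2k\ge2$.} Here $\beta:=-b=(n-1-2k)/2\ge\frac12$. Let $n-2k<\alpha<\alpha'<n$. By the existence of Salem sets in $\R^n$ \cite{Kahane,FH}, there is a probability measure $\mu$ with compact support of dimension at most $\alpha'$ and $|\widehat\mu(\xi)|\le C(1+|\xi|)^{-\alpha/2}$. After a similarity its support lies in $\Omega$. Multiplication by a function in $C_c^\infty$ preserves this decay, so $|m_\theta(r)|\le C(1+r)^{-\alpha/2}$.

Since $\alpha>2$ and $\alpha/2-\beta>\frac12$, the functions $m_\theta$ are bounded in $L^1$, and the functions $r^\beta m_\theta$ are bounded in $L^{a_1}$ for some $1<a_1<2$. Define $a_2\in(1,2)$ by $1/a_1+1/a_2=\frac32$. From $\sigma^\beta\le C(\rho^\beta+(\sigma-\rho)^\beta)$ and Young's inequality,
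\[
 \|\sigma^\beta(m_\theta*u_\theta)\|_{L^2}\le C\bigl(\|\rho^\beta u_\theta\|_{L^2}+\|u_\theta\|_{L^{a_2}}\bigr)\le C\|(1+\rho)^\beta u_\theta\|_{L^2}.
\]
The last step is H\"older's inequality, with $\beta\ge\frac12$ and $a_2>1$. The square of $(1+\rho)^\beta|u_\theta|$ is at most $CK_0^2$ for $\rho\le1$ and at most $C\rho^{n-3}|\widehat\varphi(\rho\theta)|^2$ for $\rho\ge1$. This proves \eqref{Ibound}, and $\alpha'$ is arbitrarily close to $n-2k$.
\end{proof}

\begin{cor}[regular decompositions]\label{cor:regular}
There is a probability measure $\mu$ in $\Omega$ with $\dim\supp\mu=1$ such that, for $\frac{n-1}2\le k\le n-1$, every $k$-form $\omega\in L^2(\Omega)$ with $d\omega\in L^2(\Omega)$ satisfies
\[
 \omega=dP_k^\mu\omega+P_{k+1}^\mu d\omega,\qquad\|P_k^\mu\omega\|_1\le C\|\omega\|_0,\qquad\|P_{k+1}^\mu d\omega\|_1\le C\|d\omega\|_0 .
\]
\end{cor}

\begin{proof}
Take $\mu$ from Theorem~\ref{thm:dimension}(c) with $s=1$. The bounds follow from Theorem~\ref{thm:degree}. For smooth forms the identity is the average of the Poincar\'e homotopy formula, and smooth forms are dense in the graph norm.
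\end{proof}

On a convex domain, one set of centers of dimension one thus gives $\btau=\Div A+\bz$ for $H(\divv)$ in every dimension, and $\mathbf E=\grad\phi+\bz$ for $H(\curl)$ in two and three dimensions. For $1$-forms with $n\ge4$ the critical dimension is $n-2$.

\section{Native neural classes with several centers}\label{sec:neural}

Let $\Omega$ again be a bounded Lipschitz domain. We use the following consequence of \cite[Proposition~2.7 and Corollary~2.9]{Zhang}. For $s\ge0$, every divergence-free $\bv\in H^s(\Omega)^n$ can be written
\begin{equation}\label{potential}
 \bv=\Div A+\bh,\qquad\|A\|_{1+s}\le C\|\bv\|_s ,
\end{equation}
with $A$ skew symmetric and $\bh$ as in \eqref{two}. On a convex domain $\bh=0$. Applied to $\btau-\Rop_n^\nu\divv\btau$, this shows that the first representation in \eqref{two} holds with $\Rop_n^\nu$ for every $\nu$ of total mass one. If $\tn\nu_1<\infty$, it is also a representation of the second kind, with $\bz=\Rop_n^\nu q+\bh$.

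\subsection{Absence of jumps}

The interface modules of \cite{Zhang} rely on the radial part having no jump. This is obtained in \cite[Lemma~2.5]{Zhang} by proving continuity, for bounded piecewise continuous $q$ and under a condition on the segments. Without these hypotheses we still obtain the absence of jumps. Call $x$ a \emph{jump point} of $u$ if $u(x+\rho\,\cdot)$ converges in $L^1$ of the unit ball, as $\rho\to0$, to a function with two different constant values on two half-balls.

\begin{prop}[no jumps]\label{prop:nojump}
The jump points of $\Rop_n^\mu q$ form an $\cH^{n-1}$-null set in each of the following cases:
\begin{enumerate}
\item[(a)] for every $q\in L^2(\Omega)$, if $\mu$ satisfies \eqref{slab} with $s=\frac12$;
\item[(b)] for a given $q\in L^2(\Omega)$ and the point mass at almost every $p\in\R^n$.
\end{enumerate}
\end{prop}

\begin{proof}
By Theorems~\ref{thm:criterion} and~\ref{thm:single}, $u:=\Rop_n^\mu q$ lies in $H^{1/2}$. Thus $e(y,y'):=|u(y)-u(y')|^2|y-y'|^{-n-1}$ is integrable on $\Omega\times\Omega$. By rescaling and Fatou's lemma, every jump point lies in one of the sets
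\[
 J_l:=\Bigl\{x:\ B_\rho(x)\subset\Omega\text{ and }\iint_{B_\rho(x)\times B_\rho(x)}e\ge\frac{\rho^{n-1}}l\ \text{ for all }\rho<\frac1l\Bigr\}.
\]
A maximal disjoint family of balls of radius $\rho$ centered in $J_l$ has at most $l\rho^{1-n}\iint_{|y-y'|<2\rho}e=o(\rho^{1-n})$ members. The doubled balls cover $J_l$, so $\cH^{n-1}(J_l)=0$.
\end{proof}

\subsection{A built-in divergence}

When the divergence is known it can be built into the class, as in the balanced formulation of \cite[Section~7.4]{Zhang} for the Poisson equation. Only the potential is then approximated. Let $\cA_m$ be a nonempty class of skew-symmetric $H^1$ potentials, let $\nu$ have total mass one, and consider the worst-case error
\[
 E_m(\nu):=\sup_{\|\btau\|_1\le1}\ \inf_{A_m\in\cA_m,\ \bh}\ \bigl\|\btau-(\Div A_m+\Rop_n^\nu\divv\btau+\bh)\bigr\|_{H(\divv)} .
\]

\begin{thm}[centers needed for a given rate]\label{thm:rate}
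Assume that $\inf_{A_m\in\cA_m}\|A-A_m\|_1\le\varepsilon_m\|A\|_2$ for all skew-symmetric $A\in H^2$.
\begin{enumerate}
\item[(a)] If $\tn\nu_1<\infty$, then $E_m(\nu)\le C\varepsilon_m$.
\item[(b)] On the event of Theorem~\ref{thm:finite}(a), $E_m(\mu_M)\le C(\varepsilon_m+M^{-1}\log M)$ for all $m$.
\item[(c)] Let $\Omega$ be convex, and let $\nu$ be a rule with $M$ centers in $\Omega$ at distance at least $4r$ from $\partial\Omega$. If the bounded subsets of $\Div\cA_m$ are relatively compact in $L^2$, then $E_m(\nu)\ge c/M$, with $c=c(\Omega,r)>0$.
\end{enumerate}
The constants do not depend on $m$ or $M$.
\end{thm}

\begin{proof}
The error is divergence free, so its $H(\divv)$ norm is its $L^2$ norm.

(a) By \eqref{local}, $\bv:=\btau-\Rop_n^\nu\divv\btau$ satisfies $\|\bv\|_1\le C\|\btau\|_1$. Apply \eqref{potential} with $s=1$ and approximate $A$.

(b) Apply (a) to $\widetilde\mu$, and add the second bound of Theorem~\ref{thm:finite}(a).

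(c) Take $q_l$ from Theorem~\ref{thm:finite}(b). Let $u_l\in H_0^1(\Omega)$ solve $-\Delta u_l=q_l$, and put $\btau_l:=-\grad u_l$. By $H^2$ regularity on convex domains \cite{Grisvard}, $\|\btau_l\|_1\le C$, and $\btau_l\to0$ in $L^2$ by Rellich's theorem. Hence $\bv_l:=\btau_l-\Rop_n^\nu q_l$ tends weakly to zero, and $\liminf\|\bv_l\|_0\ge c/M$. Choose $\mathbf a_l\in\Div\cA_m$ that attains the distance from $\bv_l$ up to $1/l$. This sequence is bounded, so $\mathbf a_l\to\mathbf a$ in $L^2$ along a subsequence. There
\[
 \|\bv_l-\mathbf a_l\|_0^2=\|\bv_l\|_0^2+\|\mathbf a\|_0^2+o(1).
\]
The same argument applies to $q_l/C$, for which $\|\btau_l\|_1\le1$, and proves (c).
\end{proof}

The hypothesis in (c) holds for finite-dimensional spaces, and for networks of a fixed architecture with bounded parameters and a smooth activation. For such classes, with a single interior center, the worst-case error over Poisson problems with $L^2$ data does not tend to zero as the class grows. To keep the rate $\varepsilon_m$ one needs at least of the order of $\varepsilon_m^{-1}$ centers, and of the order of $\varepsilon_m^{-1}\log(1/\varepsilon_m)$ random centers suffice. This is consistent with the convergence for each fixed flux proved in \cite[Corollary~2.11]{Zhang}.

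\section{Concluding remarks}

The smoothing of the averaged radial right inverse is determined by the projections of the measure of centers onto lines. For this reason the required set of centers has dimension $s$ for a gain of $s$ derivatives, and the order of the required number of centers is the same in every space dimension.

The constants in the local estimates may depend on $n$. The lower bounds concern centers inside a convex domain; exterior centers adapted to one fixed domain are not covered by them. We have not determined whether the logarithm in Theorem~\ref{thm:finite} can be removed, or whether the infimum in Theorem~\ref{thm:degree} is attained when $n-2k\ge2$. The results concern exact line integrals and best approximation, and no numerical experiments are reported.

\end{document}
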